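\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sparse Approximation in Lattices and Semigroups:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can a non-negative integer combination of $n$ vectors be approximated by one that uses only $k$ of them? For integer vectors spanning a simplicial cone, Kuhlmann, Oertel, and Weismantel proved an error bound that decays exponentially in $k$. We give a self-contained proof of their theorem in under a page, with half the constant. Their tilings, partial order, and antichain estimate are replaced by one comparison of volumes in a cylinder. We also give short proofs of their bounds for lattices and for a single equation.
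\end{abstract}

\noindent\textbf{Keywords:} Integer Programming, Sparsity, Semigroups, Approximate Carath\'eodory

\section{Introduction}

This note is about integer vectors with few non-zero entries. A feasible system $\bA\bx=\bb$, $\bx\in\Z^n_{\geq0}$, need not have such a solution. It may still have a sparse approximate solution, and one would like to know how the error depends on the number of entries allowed.

To be precise, let $\bA=(\ba_1,\ldots,\ba_n)\in\Z^{m\times n}$ have rank $m$, and let $X$ be $\Z^n$ or $\Z^n_{\geq0}$. Write $[n]:=\{1,\ldots,n\}$ and $\supp(\bx):=\{i:x_i\neq0\}$. For $m\leq k\leq n$ and a norm on $\R^m$, Kuhlmann, Oertel, and Weismantel \cite{KOW} study the worst-case error
\[
\app_{X,k,\|\cdot\|}(\bA):=\sup_{\bb\in\bA X}\ \min\{\|\bA\bx-\bb\|:\bx\in X,\ |\supp(\bx)|\leq k\}.
\]
Their main result, \cite[Theorem 6]{KOW}, bounds this error when $X=\Z^n_{\geq0}$ and the columns span a simplicial cone. Our aim is a simpler proof of it.

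\subsection{Related literature}

Most earlier work concerns exact representations. Eisenbrand and Shmonin \cite{ES} shrink the support of a solution by finding two equal subsums and exchanging one for the other. Aliev, Averkov, De Loera, and Oertel \cite{AADO20,AADO22} treat lattices through finite abelian groups, and improve the bounds for pointed cones by giving one extreme ray a special role. The fact that fewer than $|\det\bB|$ summands are needed modulo a basis $\bB$ goes back to Gomory \cite{Gomory}. For recent results on exact solutions, see \cite{AAJO}.

For the approximation theorem, we know of no proof other than that of Kuhlmann, Oertel, and Weismantel. They first bound the multiplicities by Gomory's argument. They then tile a parallelepiped at two scales, group the tiles into classes of translates, order each class, and bound its antichains by a chain cover. For a suitable integer mesh parameter this yields two subsums that can be exchanged at a small cost. Repeating the exchange removes the columns one by one.

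\subsection{Contributions}

Theorem~\ref{thm:main} is \cite[Theorem 6]{KOW} with the right-hand side halved. Section~\ref{s:main} contains its entire proof, which relies on no outside result.

We keep from \cite{KOW} the bound on multiplicities and the plan of removing one column at a time by an exchange. The simplification lies in the central step, which is to find the exchange. We attach a cube to each subsum, read the last coordinate modulo $1$, and compare volumes, in the manner of Blichfeldt \cite{Blichfeldt}. Passing to this quotient does the job of the chain cover in \cite{KOW}. It has two benefits.
\begin{itemize}
\item[(a)] No tiling, partial order, or antichain lemma is needed.
\item[(b)] The side length of the cubes is any real number, so there is no mesh parameter to round. This rounding costs a factor $2$ in \cite[Theorems 5 and 6]{KOW}. The bound without that factor is displayed in \cite[Section 1.2]{KOW}, but is not the one proved in that paper. We obtain it, together with the bounds for a single real equation stated in \cite[Theorems 2 and 3]{KOW}.
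\end{itemize}

Independently of the main proof, we shorten the proofs of \cite[Theorems 1 and 4]{KOW}, which appear here as Theorems~\ref{thm:lattice} and~\ref{thm:two}. Both proofs follow the original strategy. The first dispenses with the Hermite normal form. The second dispenses with the auxiliary knapsack problems, their relaxations, and the induction. We do not revisit the lower bounds of \cite{KOW}.

\section{Lattices}

Let $\delta(\bA)$ be the least absolute value of a non-zero $m\times m$ minor of $\bA$.

\begin{theorem}\label{thm:lattice}
For $\bA\in\Z^{m\times n}$ of rank $m$ and $m\leq k\leq n$, some $k$ columns of $\bA$ form a matrix $\bD$ with
\[
\app_{\Z^n,k,\|\cdot\|_\infty}(\bA)\leq\max_{\bb\in\bA\Z^n}\min_{\bx\in\Z^k}\|\bD\bx-\bb\|_\infty\leq\frac{\delta(\bA)}{2^{k-m+1}}.
\]
\end{theorem}

\begin{proof}
Start with $m$ columns that generate a lattice of index $\delta(\bA)$ in $\Z^m$. Add $k-m$ further columns, each from outside the current lattice whenever possible. If the final lattice $\Lambda$ is $\bA\Z^n$, the error is zero. Otherwise every step at least halved the index, so $d:=[\Z^m:\Lambda]\leq\delta(\bA)/2^{k-m}$. By Lagrange's theorem $d\Z^m\subseteq\Lambda$, and every point of $\R^m$ is within distance $d/2$ of $d\Z^m$.
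\end{proof}

\section{General Semigroups: $m=1$}

Let $\ba\in\R^n$ with $0<a_1\leq\cdots\leq a_n$. We write $\app_k(\ba)$ for the error of the matrix $\ba^\top$, with $X=\Z^n_{\geq0}$ and the absolute value as norm. If $a_1$ must be one of the $k$ chosen generators, the constraint on $\bx$ becomes $|\supp(\bx)\setminus\{1\}|\leq k-1$. We denote the resulting error by $\app_{a_1,k}(\ba)$. It is at least $\app_k(\ba)$.

\begin{theorem}\label{thm:row}
For $1\leq k\leq n$,
\[
\app_k(\ba)\leq\app_{a_1,k}(\ba)\leq\left(\frac1{2^{k-1}}-\frac1{2^{n-1}}\right)a_1.
\]
\end{theorem}

For $k=2$ one can do better. Put $t_0:=1$, $t_{i+1}:=t_i(t_i+1)$, and $\varphi(N):=\sum_{i=1}^N1/t_i$.

\begin{theorem}\label{thm:two}
For $n\geq2$,
\[
\app_2(\ba)\leq\app_{a_1,2}(\ba)\leq\frac{\varphi(n-2)}{2\varphi(n-2)+1}\,a_1.
\]
\end{theorem}

By \cite[Propositions 1 and 2]{KOW}, Theorem~\ref{thm:two} and the case $k=n-1$ of Theorem~\ref{thm:row} are best possible. Theorem~\ref{thm:row} is proved in Section~\ref{s:main}, and Theorem~\ref{thm:two} in Section~\ref{s:two}.

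\section{General Semigroups: $m\geq2$}

With several rows, the role of $a_1$ passes to an invertible submatrix $\bB=(\ba_1,\ldots,\ba_m)$. Errors are measured by $\|\by\|_{P(\bB)}:=\|\bB^{-1}\by\|_\infty$, whose unit ball is $P(\bB)=\bB[-1,1]^m$. Let $\app_k(\bA)$ denote the error for this norm and $X=\Z^n_{\geq0}$. By definition, it is at most
\[
\app_{\bB,k}(\bA):=\sup_{\bb\in\bA\Z^n_{\geq0}}\min\{\|\bA\bx-\bb\|_{P(\bB)}:\bx\in\Z^n_{\geq0},\ |\supp(\bx)\setminus[m]|\leq k-m\}.
\]
The main theorem and its proof are valid for every $m\geq1$.

\begin{theorem}\label{thm:main}
Suppose that the first $m$ columns of $\bA\in\Z^{m\times n}$ form an invertible matrix $\bB$, and that all columns lie in the cone $\bB\R^m_{\geq0}$. Put $\Delta:=|\det\bB|$ and $\mu:=\max_{i\in[n]}\|\ba_i\|_{P(\bB)}$. For $m\leq k\leq n$,
\[
\app_k(\bA)\leq\app_{\bB,k}(\bA)\leq\frac1{2^{1/m}-1}\left(\frac1{2^{(k-m)/m}}-\frac1{2^{(n-m)/m}}\right)(\mu\Delta)^{\frac{m-1}m}.
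\]
\end{theorem}

For $k=n-1$ the right-hand side is $2^{-(n-m)/m}(\mu\Delta)^{(m-1)/m}$. Hence \cite[Theorem 5]{KOW} also follows with half its constant.

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:row}}\label{s:main}

The following lemma removes one summand from a sum. As usual, $\be_1,\ldots,\be_m$ are the unit vectors. All distances in this section are taken in the $\ell_\infty$-norm.

\begin{lemma}\label{lem:cylinder}
Let $s\geq1$, $L\geq1$, and $\bu_1,\ldots,\bu_s\in\R^m_{\geq0}$. Suppose that the first $m-1$ coordinates of $\bu:=\bu_1+\cdots+\bu_s$ are at most $L-1$. Then $\bu$ is within distance $\eps:=(L^{m-1}/2^s)^{1/m}$ of a non-negative integer combination of $\be_1,\ldots,\be_m$ and at most $s-1$ of the $\bu_i$.
\end{lemma}

\begin{proof}
If $\eps\geq1$, round the coordinates of $\bu$ down. So let $\eps<1$, and write $\bu(I):=\sum_{i\in I}\bu_i$ for $I\subseteq[s]$. Reading the last coordinate modulo $1$ embeds each of the $2^s$ cubes $\bu(I)+[0,\eps]^m$ in the cylinder
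\[
[0,L]^{m-1}\times(\R/\Z).
\]
Their volumes add up to $2^s\eps^m=L^{m-1}$, the volume of the cylinder. If these closed cubes were disjoint, they would therefore partition the cylinder, which is impossible because it is connected. So two of them meet: there are $I\neq J$ with
\[
\bu(J)-\bu(I)=t\be_m+\br,\qquad t\in\Z,\quad\|\br\|_\infty\leq\eps.
\]
Swapping $I$ and $J$ changes the signs of $t$ and $\br$. If the two sets are nested, let $J$ be the larger one, which forces $t\geq-\eps>-1$. If not, name them so that $t\geq0$. In both cases $t\geq0$ and there is an index $j\in J\setminus I$. Hence
\[
\bu-\br=t\be_m+\bu(I)+\bu([s]\setminus J)
\]
is a non-negative integer combination that omits $\bu_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply $\bB^{-1}$, which turns the norm into $\|\cdot\|_\infty$. The columns $\bv_i:=\bB^{-1}\ba_i$ lie in $[0,\mu]^m$ and in the lattice $\bB^{-1}\Z^m$, which consists of $\Delta$ cosets of $\Z^m$. We have $\bv_i=\be_i$ for $i\in[m]$, so $\mu\geq1$. For $0\leq s\leq n-m$, let $S_s$ be the set of vectors
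\begin{equation}\label{eq:rep}
\bz+\sum_{i\in T}x_i\bv_i,\qquad\bz\in\Z^m_{\geq0},\quad x_i\in\Z_{\geq0},\quad T\subseteq[n]\setminus[m],\quad|T|=s.
\end{equation}
We must bound the distance from a point of $S_{n-m}$ to $S_{k-m}$.

Given $s\geq1$ and a point of $S_s$, choose a representation \eqref{eq:rep} with $N:=\sum_{i\in T}x_i$ minimal. List its $N$ summands $\bv_i$ with repetition. The $N+1$ partial sums, starting from $\bm0$, are distinct modulo $\Z^m$. Otherwise a non-empty block of summands would add up to a vector in $\Z^m_{\geq0}$ and could be moved into $\bz$. Thus $N\leq\Delta-1$, and all coordinates of $\sum_{i\in T}x_i\bv_i$ are at most $\mu N\leq\mu\Delta-1$.

By Lemma~\ref{lem:cylinder}, applied to the vectors $x_i\bv_i$ with $L=\mu\Delta$, our point is within distance $2^{-s/m}(\mu\Delta)^{(m-1)/m}$ of $S_{s-1}$. The triangle inequality now gives
\[
\app_{\bB,k}(\bA)\leq(\mu\Delta)^{\frac{m-1}m}\sum_{s=k-m+1}^{n-m}2^{-s/m}
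=(\mu\Delta)^{\frac{m-1}m}\cdot\frac{2^{-(k-m)/m}-2^{-(n-m)/m}}{2^{1/m}-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:row}]
Define $S_s$ by \eqref{eq:rep} with $v_i:=a_i/a_1$. For $m=1$, Lemma~\ref{lem:cylinder} puts no condition on the size of the sum. So every point of $S_s$ is within $2^{-s}$ of $S_{s-1}$. Sum over $s=k,\ldots,n-1$ and multiply by $a_1$.
\end{proof}

\begin{remark}
For $m\geq3$, the bound $N<\Delta$ has a further consequence, which we do not use elsewhere: if the right-hand side in Theorem~\ref{thm:main} is below $1$, then $\app_k(\bA)=0$. We deduce this from \cite[Theorem 5]{AADO20}, whose full version is in \cite{AADO22}. That theorem assumes that the columns of $\bA$ are non-zero and span a full-dimensional pointed cone with $\ba_1$ on an extreme ray. It states that every $\bb\in\bA\Z^n_{\geq0}$ has a representation with at most $m+\lfloor\log_2(q/g)\rfloor$ columns. Here $g$ is the greatest common divisor of the $m\times m$ minors, and $q^2$ is the sum of the squares of those minors that involve $\ba_1$.

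Given $\bb$, apply this to $\bB$ together with the fewer than $\Delta$ other columns of a representation with $N$ minimal. After multiplication by $\bB^{-1}$, the rows of this submatrix have Euclidean length at most $\mu\sqrt\Delta$. The Cauchy--Binet formula and Hadamard's inequality for the last $m-1$ rows give $q\leq\Delta(\mu\sqrt\Delta)^{m-1}\leq(\mu\Delta)^{m-1}$. If $k<n$ and the bound of Theorem~\ref{thm:main} is below $1$, then so is the first term of the geometric sum above. This means $(\mu\Delta)^{m-1}<2^{k-m+1}$, so $k$ columns represent $\bb$ exactly.
\end{remark}

\section{Proof of Theorem~\ref{thm:two}}\label{s:two}

We need one inequality on unit fractions. It is a special case of the knapsack estimate in the appendix of \cite{KOW}, which adapts a result of Kohli and Krishnamurti \cite{KK}. The greedy argument below is familiar from harmonic bin packing \cite{LL}.

\begin{lemma}\label{lem:unit}
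If positive integers $s_0\leq\cdots\leq s_N$ satisfy $\sum_i1/(s_i+1)<1$, then
\[
\sum_{i=0}^N\frac1{s_i}\leq\sum_{i=0}^N\frac1{t_i}=1+\varphi(N).
\]
\end{lemma}

\begin{proof}
We may assume that there is a first index $j$ with $s_j\neq t_j$. Since $1/(t_i+1)=1/t_i-1/t_{i+1}$, the hypothesis reads $\sum_{i\geq j}1/(s_i+1)<1/t_j$. Hence $s_j\geq t_j$, and so $s_j\geq t_j+1$. This settles the case $j=N$. For $j<N$ the claim follows from
\[
\sum_{i\geq j}\frac1{s_i}\leq\left(1+\frac1{t_j+1}\right)\sum_{i\geq j}\frac1{s_i+1}<\frac1{t_j}+\frac1{t_{j+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The case $n=2$ is trivial, so let $n\geq3$ and scale to $a_1=1$. Put $\varphi:=\varphi(n-2)\geq1/2$ and $\eps:=\varphi/(2\varphi+1)\geq1/4$. Suppose that $b=\ba^\top\bx$, with $\bx\in\Z^n_{\geq0}$, cannot be approximated within $\eps$ using $a_1$ and one more generator.

For $i\geq2$ let $u_i:=x_ia_i$. Choose a sign $\sigma$ and numbers $r_i\in[-1/2,1/2]$ with $r_i\equiv\sigma u_i\pmod1$ and $\sum_ir_i\geq0$. Let $\rho$ be the fractional part of $\sum_ir_i$, so that $\rho\equiv\sigma b\pmod1$. An integer nearest to a non-negative number is non-negative. Our assumption therefore gives
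\begin{equation}\label{eq:miss}
\dist(\rho-qr_i,\Z)=\dist(b-qu_i,\Z)>\eps\qquad\text{for all }q\in\Z_{\geq0}\text{ with }qu_i\leq b.
\end{equation}
Taking $q=0$ shows that $\eps<\rho<1-\eps$. In particular, $I:=\{i:r_i>0\}$ is non-empty.

For $i\in I$ put $s_i:=\lfloor b/u_i\rfloor\geq1$. By \eqref{eq:miss}, the progression $0,r_i,\ldots,s_ir_i$ avoids the interval $[\rho-\eps,\rho+\eps]$. It starts below this interval, and its step $r_i\leq1/2\leq2\eps$ is too short to jump over it. Hence $s_ir_i<\rho-\eps$. Moreover $\sum_{i\in I}1/(s_i+1)<\sum_{i\in I}u_i/b\leq1$ and $|I|\leq n-1$, so Lemma~\ref{lem:unit} yields
\[
\rho\leq\sum_{i\in I}r_i<(\rho-\eps)\sum_{i\in I}\frac1{s_i}\leq(\rho-\eps)(1+\varphi).
\]
Thus $(1+\varphi)\eps<\varphi\rho<\varphi(1-\eps)$, contrary to the definition of $\eps$.
\end{proof}

\end{document}
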